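# A COMPUTATIONAL LIMIT TO VARIABLE SELECTION WITH COVARIATES MISSING AT RANDOM

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask whether variable selection can avoid the intractable sums that missing covariates bring into a likelihood. We study logistic regression on $p$ binary covariates, with boundedly many nonzero coefficients of bounded size. The covariate distribution is a known sequence of logistic conditionals with bounded degrees and coefficients. Missingness is monotone and at random, and the complete-case probability is bounded away from zero. We show that the cost of selection is governed by the size $q_2$ of the *second* largest set of missing covariates. Coefficients of order $\{\log(np)/n\}^{1/2}$ can be selected in time $2^{q_2}\mathrm{poly}(n,p)$, whatever the size of the largest set. If learning parity with noise is hard, two incomplete patterns already rule out polynomial time. When a fraction $\varepsilon\le1/4$ of the cases may be incomplete, no polynomial-time procedure can, in the worst case, tell a zero coefficient from a fixed coefficient $b>0$ with $\tanh b<2\varepsilon$. This boundary is exact, and it is the same as when nothing is assumed about the missing data mechanism.

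*Key words and phrases:* Computational lower bound, EM algorithm, learning parity with noise, missing at random, variable selection.

## 1. Introduction

Garcia, Ibrahim and Zhu (2010) extended the SCAD and adaptive LASSO procedures (Fan and Li (2001), Zou (2006)) to regression with missing data. Following Ibrahim, Chen and Lipsitz (1999), they modeled the covariates by one-dimensional conditionals in a chosen order. Because the observed-data likelihood is then often intractable, they based both estimation and tuning on the $Q$-function of the EM algorithm, and they proved oracle properties for a fixed number of covariates. Their method still needs draws of the missing covariates given the observed ones. This leaves open whether any procedure can keep such guarantees, at a feasible cost, as the number of covariates grows.

Earlier work does not settle the question. Conditional probabilities in belief networks are hard to compute or approximate (Cooper (1990), Dagum and Luby (1993)), and Markov random fields with permanently hidden nodes are hard to distinguish (Bogdanov, Mossel and Vadhan (2008)). However, a selection procedure need not compute conditional probabilities, and it may see complete cases most of the time. The E step can be bypassed for data missing completely at random (Loh and Wainwright (2012), Ray Choudhury, Verchand, Samworth and Pananjady (2026)). It can also be bypassed by stratifying on the variables that drive the missingness, when these are few (Van den Broeck, Mohan, Choi, Darwiche and Pearl (2015)).

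Among lower bounds, the closest that we know are those of Verchand, Pensia, Haque and Kuditipudi (2026). They concern Gaussian means and covariances, restricted classes of algorithms, and nonignorable missingness. For data missing at random (MAR), Robins and Ritov (1997) showed that an unknown mechanism can defeat every estimator, but their obstruction is statistical and requires a nonparametric model.

Our aim is to locate the computational limit in a parametric MAR model that is otherwise favorable. We first give a procedure whose cost does not depend exponentially on the largest set of missing covariates. With one incomplete pattern it runs in polynomial time, even where the E step is infeasible. We then construct an example with two nested incomplete patterns. In it, $O(\log p)$ observations determine the true model, yet under a standard cryptographic assumption no polynomial-time procedure does better than guessing. The example covers every signal strictly below the identification boundary that applies without assumptions on the mechanism (Manski (2003)).

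Section 2 describes the model, the procedure, and the hardness assumptions. Section 3 states the results, Section 4 constructs the example, and Section 5 discusses what remains open. Proofs are in the Appendix.

## 2. Variable Selection with Monotone Missing Covariates

### 2.1. Model formulation

Consider $n\ge2$ independent copies of $(y,\mathbf z)\in\{-1,1\}\times\{-1,1\}^p$. We say that a random sign has *field* $a$ if it equals $\pm1$ with probability $e^{\pm a}/(2\cosh a)$. This is a logistic model with logit $2a$. We assume the following.

**(C1)** Given $\mathbf z$, $y$ has field $\boldsymbol\beta^T\mathbf z$. The true value $\boldsymbol\beta^*$ lies in the set $\mathcal B$ of vectors with at most $d$ nonzero entries and $\|\boldsymbol\beta\|_1\le B$.

**(C2)** In some order of conditioning, each $z_j$ has field $\alpha_{j0}+\sum_l\alpha_{jl}z_l$ given its predecessors, with $|\alpha_{j0}|+\sum_l|\alpha_{jl}|\le W$. If $\alpha_{jl}\ne0$, we call $z_l$ a parent of $z_j$ and $z_j$ a child of $z_l$. Each covariate has at most $D$ parents and $D$ children. The order and $\boldsymbol\alpha$ are known.

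**(C3)** The covariates are divided into known blocks $J_0,\ldots,J_K$. We observe a level $T\in\{0,\ldots,K\}$, the response, and the blocks $J_0,\ldots,J_T$. For unknown functions $g_t$,
$$P(T=t\mid y,\mathbf z)=g_t(y,\mathbf z_{J_0},\ldots,\mathbf z_{J_t}),\qquad g_K\ge\pi>0.$$

Thus the data are MAR, with $K$ nested incomplete patterns. The blocks need not follow the order of conditioning. The largest missing set is $J_1\cup\cdots\cup J_K$. The second largest is $M=J_2\cup\cdots\cup J_K$, and we write $q_2=|M|$, so that $q_2=0$ when $K=1$. The constants $d,B,D,W,\pi$ are fixed, and $\rho=\{\log(np)/n\}^{1/2}$.

### 2.2. A selection procedure without the E step

Let $\mathcal G$ be the set of points of $\mathcal B$ whose entries are multiples of $1/n$. The procedure has two steps, the first of which adapts the pseudolikelihood of Besag (1975).

*Step 1.* For each $j\notin J_0$, put $M_j=M\cup\{j\}$ and maximize
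$$\sum_{i:T_i\ge1}\log f_{\boldsymbol\beta}\big(\text{observed part of }\mathbf z_{i,M_j}\mid y_i,\mathbf z_{i,-M_j}\big)\tag{2.1}$$
over $\mathcal G$. Keep only the $j$th entry of the maximizer, and call it $\tilde\beta_j$.

*Step 2.* Let $m_j(\boldsymbol\beta)=E\{z_j\tanh(\boldsymbol\beta^T\mathbf z)\}$, so that $m_j(\boldsymbol\beta^*)=E(yz_j)$. Approximate it by an average $\hat m_j(\boldsymbol\beta)$ over $n$ covariate vectors simulated from (C2). Let $\hat{\boldsymbol\beta}$ minimize over $\mathcal G$
$$\max_{j\in J_0}\Big|\hat m_j(\boldsymbol\beta)-\frac1n\sum_{i=1}^ny_iz_{ij}\Big|+\max_{j\notin J_0}|\beta_j-\tilde\beta_j|.\tag{2.2}$$

Neither step sums over the whole block $J_1$.

### 2.3. Hardness assumptions

Let $A'$ be a uniform $2k\times k$ binary matrix, and let $s_1,\ldots,s_k$ be fair signs. Let $\xi_1,\ldots,\xi_{2k}$ be signs with $P(\xi_i=-1)=\delta$, all of these being independent. Put
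$$X_i=\xi_i\prod_{j=1}^ks_j^{A'_{ij}},\qquad i=1,\ldots,2k.\tag{2.3}$$
Write $\mathrm{Adv}_\delta(k,S)$ for the largest change in the acceptance probability of a randomized circuit of size $S$, with input $(A',\mathbf X)$, when $\mathbf X$ is replaced by independent fair signs. We use either of two assumptions, each for every fixed $\delta\in(0,1/2)$.

**(H1)** For every $C$, $\mathrm{Adv}_\delta(k,k^C)\le k^{-C}$ for all large $k$.

**(H2)** For some $c=c(\delta)>0$, $\mathrm{Adv}_\delta(k,2^{ck})\le2^{-ck}$ for all large $k$.

These are the polynomial and exponential forms of the learning parity with noise assumption, with linearly many equations (Blum, Furst, Kearns and Lipton (1993), Applebaum, Ishai and Kushilevitz (2009)). Both are unproved. They express the difficulty of decoding a random linear code.

## 3. Theoretical Results

**Theorem 1.** *Under* (C1)–(C3), *there is a constant $C=C(d,B,D,W,\pi)$ for which the following hold.*

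(i) *Estimation: $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_\infty\le C\rho$ with probability at least $1-(np)^{-1}$.*

(ii) *Selection: on that event, $\{j:|\hat\beta_j|>C\rho\}$ is the true model if every nonzero $|\beta_j^*|$ exceeds $2C\rho$.*

(iii) *Cost: computing $\hat{\boldsymbol\beta}$ takes $O\{2^{q_2}(np)^{d+2}\}$ elementary operations.*

A fixed signal can therefore be found from $O(\log p)$ observations under every mechanism in (C3). The time is polynomial when $q_2=O(\log p)$, and in particular when there is one incomplete pattern.

We next show that the factor $2^{q_2}$ cannot be replaced by a polynomial. Given $\varepsilon$, $b$, and $W$, an *admissible pair* consists of two models $P_0,P_1$ satisfying (C1)–(C3), with the same covariate distribution and the same blocks, such that

- $\boldsymbol\beta=\mathbf 0$ under $P_0$, and $\boldsymbol\beta=(b,0,\ldots,0)^T$ under $P_1$;
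- $K=2$, $D=5$, and $\pi=(1-2\varepsilon)/(1+2\varepsilon)$;
- under each model, a case is incomplete with probability at most $\varepsilon$.

A *polynomial test* is a sequence of randomized circuits of size polynomial in $p$. It receives the covariate model, the blocks, and polynomially many observations. Every polynomial-time selection procedure gives such a test, by reporting whether $z_1$ is selected.

**Theorem 2.** *For each $\lambda\in(0,1)$ there is a $W=W(\lambda)$ with the following property. Fix $0<\varepsilon\le1/4$ and $b>0$ with $\tanh b\le2\lambda\varepsilon$, and let $p\to\infty$.*

(a) *Assume* (H1) *and fix $a\in(0,1)$. For every polynomial test, there are admissible pairs with $q_2\le p^a$ on which its two error probabilities sum to at least $1-o(1)$.*

(b) *Under* (H2), *the same holds with $q_2\le(\log p)^4$.*

(c) *Without either assumption, for all large $p$ there is an admissible pair such that $|E_0\psi-E_1\psi|\le\exp(-p^{1/4})$ for every $[0,1]$-valued function $\psi$ of one observation that involves only $y$, $T$, and at most $p^{1/4}$ of the covariates.*

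Part (a) applies to penalized likelihood with any penalty and any tuning criterion, and to imputation and Bayesian methods, whenever they run in polynomial time. It does not contradict the fixed-$p$ theory of Garcia, Ibrahim and Zhu (2010). It shows that, under (H1), no polynomial-time procedure extends their selection consistency uniformly to growing $p$, even with $n=p^{100}$ and $\boldsymbol\alpha$ known.

The difficulty is not weak identification. Complete cases alone show that the observed-data information for $\boldsymbol\beta$ is at least $\pi$ times the complete-data information. The fraction of missing information is thus at most $4\varepsilon$. By Lemma A.1, the smallest eigenvalue of the information is bounded below uniformly in $p$.

Our last result shows that the range of signals in Theorem 2 cannot be extended beyond $\tanh b=2\varepsilon$.

**Theorem 3.** *Assume* (C1) *and* (C2). *Let the mechanism be arbitrary, possibly nonignorable, with each case incomplete with probability at most $\varepsilon$.*

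(a) *If $\tanh b>2\varepsilon$, a test using $O(n)$ operations separates $\boldsymbol\beta=\mathbf 0$ from $\boldsymbol\beta=(b,0,\ldots,0)^T$, with both error probabilities at most $\exp\{-n(\tanh b-2\varepsilon)^2/8\}$.*

(b) *An estimator using $O\{(np)^{d+2}\}$ operations has $\ell_\infty$ error at most $C(\varepsilon+\rho)$ with probability at least $1-(np)^{-1}$, where $C=C(d,B,D,W)$.*

(c) *If the complete-case probability is at least $\pi$ and its value is supplied for each complete case, the bound in* (b) *improves to $C\rho$, with $C$ depending also on $\pi$.*

The boundary $\tanh b=2\varepsilon$ has a second meaning. Put $\theta=\tanh b$ and let $z_1$ be a fair sign. Under $\boldsymbol\beta=\mathbf 0$, delete all covariates with probability $\theta1(yz_1=-1)$. Under the alternative, delete them with probability $\theta(1+\theta)^{-1}1(yz_1=1)$. These nonignorable mechanisms give identical observed laws, with a fraction $\theta/2$ of incomplete cases. Hence $2\varepsilon$ is the identification boundary when the mechanism is unrestricted. Under (H1), knowing that the data are MAR does not move this boundary for polynomial tests. By Theorem 3(c), being given the complete-case probabilities removes it, although they are ignorable in the likelihood.

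## 4. The Example

We arrange for the always observed covariates to determine a close approximation to $z_1$, in a form that cannot be read efficiently. Condition (C2) makes this delicate, because every covariate is noisy and has few neighbors. We control the noise by the multiplexing idea of von Neumann (1956); see also Makur, Mossel and Polyanskiy (2020). The gates are chosen so that their errors are exactly independent of the encoded message. Applebaum, Ishai and Kushilevitz (2009) used noisy codewords for cryptography with bounded fan-in and fan-out, but with noiseless gates.

### 4.1. The covariate distribution

Fix $0<\nu\le1/100$, and put $\delta=\nu/100$ and $\kappa=\frac12\log\{(1-\delta)/\delta\}$. We use three kinds of gates.

- A *copy* of $u$ has field $\kappa u$.
- A *majority* of $u_1,u_2,u_3$ has field $\kappa(u_1+u_2+u_3)$.
- A *product* of $u_1,u_2$ uses two auxiliary covariates $u_\pm$ with fields $\kappa\{\pm(u_1+u_2)-1\}$. Its output has field $\kappa(u_++u_-+1)+t$.

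The offset $t$ is chosen as follows. By symmetry, the law of the output depends on the inputs only through $u_1u_2$. Let $e_\pm(t)$ be the probability that the output differs from $u_1u_2$ when $u_1u_2=\pm1$. Then $e_\pm(0)\le3\delta$. As $t$ increases, $e_+$ decreases continuously from 1 to 0, and $e_-$ increases from 0 to 1. We take $t$ at their crossing, where the common value is at most $3\delta$. The output is then $u_1u_2$ times an independent noise sign.

A *bundle* is a list of $L=2k+1$ covariates, called wires. To *restore* a bundle, take three permutations $\sigma_1,\sigma_2,\sigma_3$ and form a new bundle whose $l$th wire is a majority of the old wires $\sigma_1(l),\sigma_2(l),\sigma_3(l)$. Let $A$ be a binary matrix with rows $1,\ldots,2k$ and columns $0,\ldots,k$. The network has three stages.

1. For each $j=0,\ldots,k$, start from $L$ independent fair signs and restore $LR$ times, where $R=O(\log L)$ is fixed in the Appendix. Call the last bundle $U_{j,0}$, and let $s_j$ be the sign of its sum.
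2. For each $j$ and $i=1,\ldots,2k$, obtain $U_{j,i}$ by restoring $U_{j,i-1}$.
3. For each $i$, start from a bundle of independent signs with field $\kappa$. For each $j$ with $A_{ij}=1$ in turn, take the wirewise product of the current bundle with $U_{j,i}$, and restore the result. Let $x_i$ be a copy of one selected wire of the final bundle.

The *wiring* consists of the permutations for all possible restorations and the positions selected in stage 3.

**Lemma 1.** *There are $W,c>0$, depending only on $\nu$, such that for all large $k$ one can choose a wiring and a wire $z_1$ of $U_{0,0}$, neither depending on $A$, with the following properties.*

(i) *For every $A$, the network satisfies* (C2) *with $D=5$ and has $O(k^3\log k)$ covariates.*

(ii) *For every $A$,*
$$z_1=s_0\zeta,\qquad x_i=\xi_iE_i\prod_{j=0}^ks_j^{A_{ij}},$$
*where the sign vectors $\mathbf s$, $\boldsymbol\xi$, and $(\zeta,E_1,\ldots,E_{2k})$ are independent and computable from the covariates in polynomial time. Here $\mathbf s$ is uniform and $\boldsymbol\xi$ is as in* (2.3). *The probability $\gamma=P(\zeta=-1)$ is at most $2\nu$ and does not depend on $A$.*

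(iii) *There are sign-valued functions $\hat s_A$ such that $\phi(A)=P\{\hat s_A(\mathbf x)\ne s_0\}$ has average at most $e^{-ck}$ over uniform $A$.*

Lemma 1 already makes the E step infeasible. At $\boldsymbol\beta=\mathbf 0$, a draw from the law of $z_1$ given $\mathbf x$ agrees with the actual $z_1$ with probability at least $1-2\gamma-2\phi(A)$. Under (H1), part (ii) shows that no polynomial circuit guesses $z_1$ from $\mathbf x$ with probability above $1/2+o(1)$, on average over $A$. Yet if all covariates other than $\mathbf x$ go missing together, Theorem 1 selects in polynomial time. Hardness of selection needs a second pattern.

### 4.2. The missing data mechanisms

Let $J_0$ consist of $\mathbf x$, let $J_1$ consist of $z_1$, and let $J_2$ contain the rest of the network. Add independent fair signs to $J_2$, so that its size $O(k^3\log k)$ does not depend on $A$. Add further such signs to $J_0$ to reach $p$ covariates in all.

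Put $\theta=\tanh b<1/2$, $v=yz_1$, and $w=y\hat s_A(\mathbf x)$. Under hypothesis $h\in\{0,1\}$, the sign $v$ is independent of $\mathbf z$ and has probability function $(1+h\theta v)/2$. Let $a_0,a_1$ solve
$$1-\gamma a_0=(1+\theta)\{1-(1-\gamma)a_1\},\qquad1-(1-\gamma)a_0=(1-\theta)(1-\gamma a_1).\tag{4.1}$$
Define $g_0^0=a_01(w=-1)$ and $g_0^1=a_11(w=1)$. With
$$N_h(v,w)=(1+h\theta v)(1-g_0^h),\qquad N=\min(N_0,N_1),$$
the remaining probabilities under hypothesis $h$ are
$$g_1^h=\frac{N_h-N}{1+h\theta v},\qquad g_2^h=\frac{N}{1+h\theta v}.\tag{4.2}$$

The three probabilities sum to one. Both mechanisms are exactly MAR, since $g_0^h$ depends only on $(y,\mathbf x)$ and $g_1^h$ only on $(y,\mathbf x,z_1)$. The complete cases have the same law under the two hypotheses. The middle pattern absorbs the difference between $N_0$ and $N_1$, and (4.1) makes that difference average to zero when $w$ cannot be read.

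In Garcia, Ibrahim and Zhu (2010), the covariate model covers only partially observed covariates. To match this convention, erase all covariates of each case independently with a small constant probability. The data remain monotone and MAR, with one more pattern. The lower bound persists, because a test could have made these erasures itself.

## 5. Discussion

In the model studied here, an intractable E step and an intractable selection problem are different things. One large missing set can cause the first but not the second. Under (H1), two nested large sets can cause both. The order of conditioning also matters. If it agrees with the order of the blocks, the missing covariates can be drawn by forward simulation and rejection, with acceptance probability at least $e^{-2B}/2$.

Several questions remain. Theorem 1 takes $\boldsymbol\alpha$ as known and searches over a fixed number of active covariates, so it is a complexity bound and not a practical proposal. Under (H2), the transition lies between $q_2=O(\log p)$ and $q_2=(\log p)^4$, and we have not located it more precisely. The mechanisms in Section 4.2 involve a decoder, and the lower bound does not extend to mechanisms that can be learned efficiently. We have no analogue of Theorem 1 for nonmonotone patterns.

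## Appendix: Proofs

Positive constants $c$ and $C$ may change from line to line.

**Lemma A.1.** *Under* (C1) *and* (C2), *each value of $(y,z_j)$ has conditional probability at least $c$ given $\mathbf z_{-j}$, and $E(\mathbf z\mathbf z^T)\succeq cI$. Moreover, for $\boldsymbol\beta,\boldsymbol\beta'\in\mathcal B$ and every index set $J$,*
$$\|\boldsymbol\beta-\boldsymbol\beta'\|_\infty\le C\Big\{\max_{j\in J}|m_j(\boldsymbol\beta)-m_j(\boldsymbol\beta')|+\max_{j\notin J}|\beta_j-\beta_j'|\Big\}.\tag{A.1}$$

*Proof.* At most $D+1$ factors of $f(\mathbf z)$ involve $z_j$, and each lies in $[e^{-2W}/2,1]$. Also $f_{\boldsymbol\beta}(y\mid\mathbf z)\ge e^{-2B}/2$. This gives the first claim.

Join two covariates if they occur in a common factor. This graph has bounded degree, and so has a proper coloring with boundedly many colors. For any $\mathbf a$, some color class carries a fixed fraction of $\|\mathbf a\|_2^2$. Given the other covariates, the members of that class are independent, with variances at least $c$. Hence $\mathrm{Var}(\mathbf a^T\mathbf z)\ge c\|\mathbf a\|_2^2$.

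Put $\Delta=\boldsymbol\beta-\boldsymbol\beta'$. Then $\mathbf m(\boldsymbol\beta)-\mathbf m(\boldsymbol\beta')=H\Delta$, where
$$H=\int_0^1E\big[\mathrm{sech}^2\{(\boldsymbol\beta'+t\Delta)^T\mathbf z\}\,\mathbf z\mathbf z^T\big]dt.$$
We have $H\succeq cI$ and $|H_{jl}|\le1$. Writing $\Delta=\Delta_J+\Delta_{J^c}$ gives
$$c\|\Delta_J\|_2^2\le\Delta_J^TH\Delta-\Delta_J^TH\Delta_{J^c}\le\|\Delta_J\|_1\Big\{\max_{j\in J}|(H\Delta)_j|+\|\Delta_{J^c}\|_1\Big\}.$$
Since $\Delta$ has at most $2d$ nonzero entries, (A.1) follows. ∎

**Proof of Theorem 1.** We use the standard square-root likelihood ratio bound (see Wong and Shen (1995)). Fix $j\notin J_0$ and $\boldsymbol\beta\in\mathcal B$. For one observation, let $\Lambda(\boldsymbol\beta)$ be the ratio of the conditional probability in (2.1) at $\boldsymbol\beta$ to that at $\boldsymbol\beta^*$. Put $\Lambda=1$ if $T=0$.

The function $\log f_{\boldsymbol\beta}(y,\mathbf z)$ is 2-Lipschitz in $\boldsymbol\beta$ for the $\ell_1$ norm, and so is the logarithm of any marginal. Therefore
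$$|\log\Lambda(\boldsymbol\beta)|\le4\|\boldsymbol\beta-\boldsymbol\beta^*\|_1\le8B.\tag{A.2}$$
By (C3), $g_0$ is a function of $(y,\mathbf z_{-M_j})$, and $g_t$ involves only variables observed at level $t$. Hence
$$E(\Lambda\mid y,\mathbf z_{-M_j})=g_0+\sum_{\mathbf z_{M_j}}f_{\boldsymbol\beta}(\mathbf z_{M_j}\mid y,\mathbf z_{-M_j})\sum_{t\ge1}g_t=1.$$
Let $\Lambda_c(y,\mathbf z)$ be the value of $\Lambda$ for a complete case. Using $g_K\ge\pi$ and (A.2),
$$1-E\Lambda^{1/2}=\tfrac12E(\Lambda^{1/2}-1)^2\ge cE(\log\Lambda_c)^2.$$

Now $\log\Lambda_c$ is the sum of $(\beta_j-\beta_j^*)yz_j$, terms free of $y$, and terms free of $z_j$. For each fixed $\mathbf z_{-j}$, it follows that
$$\sum_{y,z_j}yz_j\log\Lambda_c=4(\beta_j-\beta_j^*).$$
Thus $|\log\Lambda_c|\ge|\beta_j-\beta_j^*|$ at one of the four values of $(y,z_j)$. Lemma A.1 yields $E\Lambda^{1/2}\le1-c(\beta_j-\beta_j^*)^2$. By Markov's inequality,
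$$P\Big\{\sum_i\log\Lambda_i(\boldsymbol\beta)\ge-4d\Big\}\le\exp\{2d-cn(\beta_j-\beta_j^*)^2\}.\tag{A.3}$$

Round $\boldsymbol\beta^*$ toward zero to obtain $\boldsymbol\beta^\circ\in\mathcal G$ with $\|\boldsymbol\beta^\circ-\boldsymbol\beta^*\|_1\le d/n$. By (A.2), the event in (A.3) always holds at $\boldsymbol\beta^\circ$, and so it holds at the maximizer of (2.1). Since $|\mathcal G|\le\{p(2Bn+1)\}^d$, a union bound gives $\max_{j\notin J_0}|\tilde\beta_j-\beta_j^*|\le C\rho$, except with probability $(2np)^{-1}$.

By Hoeffding's inequality, all the averages $\hat m_j(\boldsymbol\beta)$, $\boldsymbol\beta\in\mathcal G$, and $n^{-1}\sum_iy_iz_{ij}$, $j\in J_0$, are within $C\rho$ of their means, except with probability $(2np)^{-1}$. On these events (2.2) is at most $C\rho$ at $\boldsymbol\beta^\circ$, and hence at $\hat{\boldsymbol\beta}$. Now (A.1) with $J=J_0$ proves (i), and (ii) follows.

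Each probability in (2.1) is a ratio of sums of at most $2^{q_2+1}$ values of $f_{\boldsymbol\beta}(y,\mathbf z)$, each costing $O(p)$ operations. There are at most $np|\mathcal G|$ such probabilities. Step 2 costs $O(np|\mathcal G|)$. This proves (iii). ∎

**Proof of Lemma 1.** Each covariate has at most three parents. It has at most three children in a restoration and two in a product gate. The coefficients are bounded in terms of $\nu$. There are $O(kLR+k^2)$ bundles, which gives (i).

*Independence.* Fix $A$ and the wiring. The $k+1$ chains in stage 1 are independent, and the law of each is invariant under reversal of all its signs. Since $L$ is odd, $\mathbf s$ is uniform and independent of the bundles $s_jU_{j,0}$.

Give each $U_{j,i}$ the ideal value $s_j$. In stage 3, give the initial bundle the ideal value 1, a product bundle the product of its inputs' ideal values, and a restored bundle the ideal value of its input. The *error* of a wire is its value times its ideal value.

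Condition on $\mathbf s$ and all earlier errors. The error of a majority has field $\kappa$ times the sum of its parents' errors. The error of a product is the product of its inputs' errors and an independent noise sign. The error of an initial wire in stage 3 has field $\kappa$. None of these laws involves $\mathbf s$, so by induction the errors are jointly independent of $\mathbf s$. Let $\zeta$ be the error of $z_1$, let $E_i$ be the error of the wire copied to $x_i$, and let $\xi_i$ be the noise of that copy. This gives the representation in (ii).

*One restoration.* Now choose $A$, all permutations, and all selected positions independently and uniformly. Let $\mu$ and $\mu'$ be the averages of a bundle before and after a restoration. Each majority receives three independent uniformly chosen wires. Given the past, $\mu'$ therefore has mean $F(\mu)$, where $F$ is odd and
$$F(\mu)\ge(1-2\delta)(3\mu-\mu^3)/2,\qquad0\le\mu\le1.$$
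Indeed, $(3\mu-\mu^3)/2$ is the mean of an exact majority. The input sums 1 and 3 are at least as likely as $-1$ and $-3$, respectively, and $\tanh3\kappa\ge\tanh\kappa=1-2\delta$.

A transposition in one permutation changes the conditional mean of $\mu'$ by at most $4/L$. Reveal the $3L$ permutation values and then the $L$ outputs. The martingale increments are at most $4/L$ and $2/L$, respectively, so Azuma's inequality gives
$$P\{|\mu'-F(\mu)|\ge t\mid\text{past}\}\le2\exp(-Lt^2/104).\tag{A.4}$$

Call a bundle *good for $s$* if at most a fraction $\nu$ of its wires differ from the sign $s$. If at most a fraction $3\nu$ differ, the expected fraction after restoration is at most $27\nu^2+\delta<\nu/2$. By (A.4), the restored bundle is then good for $s$, except with probability $2e^{-cL}$.

*Reaching agreement.* We follow a standard argument for majority dynamics (Doerr, Goldberg, Minder, Sauerwald and Scheideler (2011)). If $|\mu|\le1-2\nu$, then
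$$|F(\mu)|\ge(1-2\delta)(1+\nu)|\mu|\ge(1+\nu/2)|\mu|.$$
So $|\mu'|\ge(1+\nu/4)|\mu|$, except with probability $2\exp(-L\nu^2\mu^2/1664)$. Choose a constant $G$ such that
$$\sum_{i\ge0}2\exp\{-\nu^2G^2(1+\nu/4)^{2i}/1664\}\le1/2.$$
Starting from $|\mu|\ge GL^{-1/2}$, a bundle that is good for its majority sign is then reached within $O(\log L)$ restorations, with probability at least $1/2$.

Given any old bundle and any permutations, the new wires are independent, with variances at least $\mathrm{sech}^2(3\kappa)$. Apply the Berry–Esseen theorem in the direction of their mean. For large $L$, it gives $P(|\mu'|\ge GL^{-1/2})\ge c_1>0$.

Thus there is an $R=O(\log L)$ such that, from any state, a good bundle is reached within $R$ restorations with probability at least $c_1/2$. The probability that this never happens in $LR$ restorations is at most $(1-c_1/2)^L$. Once it happens, each further restoration preserves goodness except with probability $2e^{-cL}$. Hence all the $U_{j,i}$ are good for $s_j$, except with probability $e^{-ck}$.

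*Decoding.* In stage 3, Hoeffding's inequality shows that each initial bundle is good for 1, and that at most a fraction $\nu$ of the gates in each product layer fail, except with probability $e^{-cL}$ each. The product of two good bundles then has an error fraction of at most $3\nu$, which the next restoration reduces to $\nu$. By a union bound, all final bundles are good for their ideal values, except with probability $e^{-ck}$.

Given such bundles, the selected positions are still independent and uniform. The events $\xi_iE_i=-1$ are therefore independent, each with probability at most $\nu+\delta<0.02$. Fewer than $k/10$ of these $2k$ events occur, except with probability $e^{-ck}$.

At most $2^{0.94k}$ binary vectors of length $2k$ have weight at most $k/5$, since the binary entropy of $0.1$ is below $0.47$. So, except with probability $2^{k+1}2^{0.94k}2^{-2k}$, distinct messages $\mathbf s$ give codewords $(\prod_js_j^{A_{ij}})_i$ at distance greater than $k/5$. On all these events, the codeword nearest to $\mathbf x$ determines $\mathbf s$. Let $\hat s_A(\mathbf x)$ be entry 0 of a message with the nearest codeword.

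The total failure probability is at most $e^{-ck}$. Fix a wiring for which this bound holds on average over $A$. This proves (iii). For this wiring, the error probability averaged over the wires of $U_{0,0}$ is at most $\nu+e^{-ck}\le2\nu$. Take $z_1$ to be a wire with the smallest error probability. Since stage 1 does not involve $A$, this completes (ii). ∎

**Proof of Theorem 2.** *Admissibility.* Put $\Gamma=(1+\theta)(1-\gamma)^2-(1-\theta)\gamma^2$, which is at least $1-2\gamma$. The solution of (4.1) is
$$a_0=\frac{\theta\{(1+\theta)(1-\gamma)+(1-\theta)\gamma\}}{\Gamma}=\theta+O(\gamma\theta),\qquad a_1=\frac\theta\Gamma=\frac\theta{1+\theta}+O(\gamma\theta).$$
The constants in these error terms are absolute. Up to $O(\gamma\theta)$,
$$N(1,1)=1,\qquad N(-1,-1)=N(1,-1)=1-\theta,\qquad N(-1,1)=\frac{1-\theta}{1+\theta}.$$
Therefore, with $v$ a fair sign independent of $\zeta$ in the expectation,
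$$g_2^h\ge\frac{1-\theta}{1+\theta}-O(\gamma\theta),\qquad1-EN(v,v\zeta)=\frac\theta2+O(\gamma\theta).$$
Since $\theta\le2\lambda\varepsilon$ and $\varepsilon\le1/4$, we have $(1-\theta)/(1+\theta)-\pi\ge16(1-\lambda)\varepsilon/9$. We can thus choose $\nu$, and hence $W$, depending only on $\lambda$, such that for all $\gamma\le2\nu$,
$$0<a_h<1,\qquad g_2^h\ge\pi+(1-\lambda)\varepsilon,\qquad1-EN(v,v\zeta)\le(1+\lambda)\varepsilon/2.$$

Let $P_h^A$ be the law of one observation under hypothesis $h$. Let $\tilde P_h^A$ be the law obtained when the mechanism uses $ys_0=v\zeta$ in place of $w$. Their total variation distance is at most $\phi(A)$. Under $\tilde P_h^A$, the probability of an incomplete case is $1-EN(v,v\zeta)$. Hence $(P_0^A,P_1^A)$ is admissible whenever $\phi(A)\le(1-\lambda)\varepsilon/4$. By Markov's inequality, this holds for all but a fraction $O(e^{-ck})$ of the matrices.

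*A simulator.* Let $A'$ consist of columns $1,\ldots,k$ of $A$. Given $A$, $h$, and a sign vector $\mathbf X$, generate a fresh full case $(y,\mathbf z,T)$ as under $\tilde P_h^A$. If $T=2$, report it unchanged. Otherwise report its observed part, with each $x_i$ replaced by $s_0^{A_{i0}}E_iX_i$. This takes time polynomial in $p$ and requires no decoding.

The level $T$ is drawn using only $(v,\zeta)$. By Lemma 1(ii), $(y,z_1,T,s_0,E_1,\ldots,E_{2k})$ is therefore independent of $(s_1,\ldots,s_k,\boldsymbol\xi)$. So if $\mathbf X$ is an independent draw from (2.3), the output has law $\tilde P_h^A$. If $\mathbf X$ is uniform, call the output law $\bar P_h^A$. Under this law, the vector $\mathbf x$ of an incomplete case is uniform and independent of the rest of that case.

*The laws $\bar P_0^A$ and $\bar P_1^A$ coincide.* We check the three levels in turn.

- At level 2, the probability of $(y,\mathbf z)$ is $f(\mathbf z)N(v,v\zeta)/2$ under both hypotheses.
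- At level 1, the sign $z_1=s_0\zeta$ is fair and independent of $(v,T)$, and $y=vz_1$. The joint probability of $T=1$ and a given value $v$ is $\frac12E_\zeta\{N_h(v,v\zeta)-N(v,v\zeta)\}$. The two equations in (4.1) state that this does not depend on $h$, for $v=1$ and $v=-1$ respectively.
- At level 0, the total probabilities agree because those of the other levels do, and $(y,\mathbf x)$ is uniform.

The signs added to $J_0$ are independent of everything else and do not affect this comparison.

*The reduction.* Take a polynomial test using $n$ observations, and fix $h$. Replace draws from $\tilde P_h^A$ by draws from $\bar P_h^A$, one at a time. Given a challenge $(A',\mathbf X)$, append a uniform column 0, use $\mathbf X$ for the observation being replaced, and simulate the others. This is a circuit of size at most $p^C$, for some constant $C$.

Each replacement therefore changes the acceptance probability, averaged over $A$, by at most $\mathrm{Adv}_\delta(k,p^C)$. Rounding the simulator's probabilities to $p$ binary digits adds a total error of $O(n^2p2^{-p})$. Since $\bar P_0^A=\bar P_1^A$, the sum of the error probabilities on $(P_0^A,P_1^A)$ has average at least
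$$1-2n\,\mathrm{Adv}_\delta(k,p^C)-2ne^{-ck}-o(1).\tag{A.5}$$
Inadmissible pairs contribute $O(e^{-ck})$ to this average.

For (a), take $k=\lfloor p^{a/4}\rfloor$. For (b), take $k=\lfloor(\log p)^{5/4}\rfloor$. In each case $q_2=O(k^3\log k)$ obeys the stated bound for large $p$, and (A.5) tends to one under the stated assumption.

For (c), take $k=\lfloor p^{0.3}\rfloor$. A given nonempty set of rows of $A'$ sums to zero modulo 2 with probability $2^{-k}$. So, except with probability $2^{-0.06k}$, every set of at most $k/5$ rows is linearly independent. Choose such an $A$ that also has $\phi(A)\le2e^{-ck}$. Any $k/5$ or fewer entries of (2.3) are then exactly uniform. Since $p^{1/4}\le k/5$ for large $p$, the simulator shows that $\psi$ has the same mean under $\tilde P_h^A$ and $\bar P_h^A$. Thus
$$|E_0\psi-E_1\psi|\le2\phi(A)\le\exp(-p^{1/4})$$
for large $p$. ∎

**Proof of Theorem 3.** For (a), consider the proportion of cases that are complete and have $yz_1=-1$. Its mean is at least $1/2-\varepsilon$ under the null, and at most $(1-\tanh b)/2$ under the alternative. Compare it with the midpoint of these two values and apply Hoeffding's inequality.

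For (b), let $\bar m_j=n^{-1}\sum y_iz_{ij}$, where the sum is over complete cases. Then $|E\bar m_j-m_j(\boldsymbol\beta^*)|\le\varepsilon$. Minimize $\max_j|\hat m_j(\boldsymbol\beta)-\bar m_j|$ over $\mathcal G$. By the Hoeffding bounds used for Theorem 1, the minimizer satisfies
$$\|\mathbf m(\boldsymbol\beta)-\mathbf m(\boldsymbol\beta^*)\|_\infty\le C(\varepsilon+\rho)$$
with the stated probability. Now apply (A.1) with $J=\{1,\ldots,p\}$.

For (c), divide each term of $\bar m_j$ by its complete-case probability. The terms are then bounded by $1/\pi$ and $\bar m_j$ is unbiased, so the same argument applies without $\varepsilon$. ∎
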